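\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath,amsfonts,times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\vspace{1ex}\noindent{\bf #1.}\hspace{0.5em}}{\hfill$\Box$\vspace{1ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{The Worst-Case Convergence Rate of Distributed Event-triggered Consensus on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yi, Lu and Chen gave state-dependent triggering principles for consensus on unbalanced digraphs, in which the threshold parameter $\gamma\in(0,1)$ is chosen without knowledge of the network. We determine how much convergence speed these principles can lose. Let $m$ be the number of agents and $\lambda$ the rate of the continuous protocol. We prove that every non-Zeno execution on a digraph with a spanning tree converges at rate at least $\frac18\lambda(1-\gamma^{1/(m-1)})$. Our main result is that this is optimal up to a constant factor, uniformly in $m$ and in $\gamma$ bounded away from $1$. The example is a directed path with weak all-to-all coupling, and it is slow on an open set of initial states. For the principle with forced rebroadcasts, it requires one agent's rebroadcast window to be short. Thus a fixed $\gamma$ costs a factor of order $m$ in the worst case, and keeping a fixed fraction of $\lambda$ on all digraphs requires $\gamma$ to be exponentially small in $m$.
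\end{abstract}

\end{frontmatter}

\section{Introduction}
In event-triggered consensus, an agent broadcasts its state only when its last broadcast has become too inaccurate; see the survey of \citet{NGC}. \citet{Sey} measured the error against a decaying function of time, tuned to the algebraic connectivity. \citet{Gar} and \citet{NC} measured it against the agent's disagreement with its neighbours, on undirected and on balanced graphs respectively. \citet{YLC} removed the balance assumption. They proved that such thresholds give exponential consensus along non-Zeno executions whenever the digraph has a spanning tree, for any threshold parameter $\gamma\in(0,1)$. In their numerical example, the self-triggered versions are no slower than the continuous protocol.

The rates proved by \citet{NC} and \citet{YLC} involve the symmetrized Laplacian. On a digraph they can be far below the rate $\lambda$ of the continuous protocol, which is the spectral gap of the Laplacian itself. It is natural to ask whether this loss comes from the proofs or from the triggering principles. We know of no earlier lower bound on it. The closest negative result is due to \citet{Mei}, who showed that event triggering can be worse than periodic sampling in large networks. Their setting, with noise, impulsive inputs and a long-run average cost, is different from ours.

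In this paper we find the worst-case loss for $m$ agents up to a constant factor. There are three contributions.
(i) Every non-Zeno execution converges at rate at least $\frac18\lambda(1-\gamma^{1/(m-1)})$, whatever the weights. For fixed $\gamma$ this is of order $\lambda/m$, whereas the earlier method can give as little as $\lambda/m^2$.
(ii) For every $m$ and every $\gamma\le\gamma_0<1$, we construct a digraph and an open set of initial states on which the rate exceeds this bound by at most a factor depending on $\gamma_0$. For the principle with forced rebroadcasts, one agent must use a short rebroadcast window.
(iii) Consequently, although consensus needs no global knowledge, keeping a fixed fraction of $\lambda$ on all digraphs needs $\gamma\le\E^{-\Omega(m)}$.

Losses proportional to the dimension are known for non-normal linear systems. They occur in the resolvent bound of \citet{DS} and in the Markov chain bounds of \citet{Jer} and \citet{MS}. Our use of Schur triangularization in (i) is inspired by the first of these works. The graph in (ii) is a variant of the winning streak chain \citep{LPW}. Its linear dynamics has no slow eigenvalue, and the slow decay is created by the trigger.

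Throughout, $\one$ is the all-ones vector and $\E$ is the base of the natural logarithm.

\section{Preliminaries and problem formulation}
Consider $m\ge2$ agents. For $i\ne j$, let $a_{ij}\ge0$ be the weight of the link from $j$ to $i$, and let $d_i=\sum_{j\ne i}a_{ij}$. The Laplacian $L$ has entries $L_{ij}=a_{ij}$ and $L_{ii}=-d_i$. If the graph has a spanning tree, then $0$ is a simple eigenvalue of $L$, and $\dot x=Lx$ reaches consensus at the rate
\[
\lambda=\min\{-\re\mu:\ \mu\ne0\text{ is an eigenvalue of }L\}>0 .
\]
The event-triggered system is
\begin{equation}\label{sys}
\dot x=L\hat x,\qquad \hat x(0)=x(0),
\end{equation}
where $\hat x_i(t)$ is the state last broadcast by agent $i$. All agents broadcast at time $0$. Put $e=\hat x-x$, $\theta=\sqrt\gamma/2$ and $q_i(y)=\sum_{j\neq i}a_{ij}|y_j-y_i|^2$. Agent $i$ makes a \emph{threshold broadcast} when $e_i\ne0$ and
\[
|e_i|\ge\theta\sqrt{q_i(v)/d_i}.
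\]
We study three principles.
\begin{itemize}
\item \emph{Principle I} takes $v=x$ \citep[Theorem 1]{YLC}.
\item \emph{Principle II} takes $v=\hat x$ \citep[cf.][]{Gar}.
\item \emph{Principle III} takes $v=\hat x$ and fixes windows $\varepsilon_i\in(0,\theta/d_i)$. Agent $i$ also makes a \emph{forced rebroadcast} if it receives a message less than $\varepsilon_i$ after its last broadcast (\citealp{NC}; \citealp[Theorem 3]{YLC}).
\end{itemize}
One broadcast may cause others at the same instant. Each agent broadcasts at most once per instant, and our results hold for any order of processing. Once an instant has been processed, and between instants,
\begin{equation}\label{thr}
d_ie_i^2\le\theta^2q_i(v)\quad\text{for all }i.
\end{equation}
An execution is \emph{non-Zeno} if it is defined on $[0,\infty)$ and has finitely many broadcasts in each bounded interval.

Unless stated otherwise, the graph is strongly connected. Let $\xi$ be the positive vector with $\xi^\top L=0$ and $\xi^\top\one=1$. Then $\bar x=\xi^\top x$ is constant along (\ref{sys}). On $\mathbb C^m$ define
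\begin{align*}
&\langle y,z\rangle=\sum_i\xi_iy_i\overline{z_i},\qquad \|y\|^2=\langle y,y\rangle,\\
&\|y\|_d^2=\sum_i\xi_id_i|y_i|^2,\qquad [y]^2=\sum_i\xi_iq_i(y).
\end{align*}
The disagreement and the \emph{rate} of a non-Zeno execution are
\[
V=\tfrac12\|x-\bar x\one\|^2,\qquad r=\liminf_{t\to\infty}\frac{-\ln V(t)}{2t}.
\]
Our problem is to determine how small $r/\lambda$ can be. The following lemma restates the standard Lyapunov computation.

\begin{lemma}\label{basic}
For all $y,z$, we have $[y]^2=-2\re\langle Ly,y\rangle$ and
\begin{equation}\label{cs}
|\langle Ly,z\rangle|,\ |\langle Lz,y\rangle|\le[y]\,\|z\|_d,\qquad [z]\le2\|z\|_d.
\end{equation}
Along an execution, $\|e\|_d\le\theta[v]$, both $[x]$ and $[\hat x]$ lie between $(1-2\theta)[v]$ and $2[v]$, and
\begin{equation}\label{dV}
-2[v]^2\le2\dot V\le-(1-2\theta)[v]^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\sum_{i\ne j}\xi_ia_{ij}=\xi_jd_j$,
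\begin{align*}
\langle Ly,z\rangle&=\sum_{i\ne j}\xi_ia_{ij}(y_j-y_i)\overline{z_i},\\
\langle Lz,y\rangle&=\sum_{i\ne j}\xi_ia_{ij}z_j\overline{(y_i-y_j)}.
\end{align*}
Adding these with $z=y$ gives the identity. The Cauchy--Schwarz inequality gives the first two bounds in (\ref{cs}), and $y=z$ gives the third. Summing (\ref{thr}) yields $\|e\|_d\le\theta[v]$, so $[\hat x-x]\le2\theta[v]$. Finally, $2\dot V=2\langle L\hat x,x\rangle$ equals $-[x]^2+2\langle Le,x\rangle$, and it also equals $-[\hat x]^2-2\langle L\hat x,e\rangle$. Use the first form if $v=x$ and the second if $v=\hat x$.
\end{proof}

\section{A rate guaranteed on every digraph}
In this section we bound $r$ from below in terms of $\lambda$, $m$ and $\gamma$ only.

Translate the states so that $\bar x=0$, and put $n=m-1$. The space $\{y\in\mathbb C^m:\xi^\top y=0\}$ is invariant under $L$. By Schur's theorem, it has an orthonormal basis $b_1,\dots,b_n$ such that each $\operatorname{span}(b_1,\dots,b_k)$ is invariant. The numbers $\langle Lb_k,b_k\rangle$ are the nonzero eigenvalues of $L$, so $[b_k]^2\ge2\lambda$.

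Write $x=\sum_kz_kb_k$ and $x^{(k)}=\sum_{l\ge k}z_lb_l$, with $x^{(n+1)}=0$. By invariance, $L(x-x^{(k)})$ is orthogonal to $x^{(k)}$. Hence Lemma \ref{basic} gives
\begin{align}
\frac{d}{dt}\|x^{(k)}\|^2&=-[x^{(k)}]^2+2\re\langle Le,x^{(k)}\rangle\nonumber\\
&\le-\tfrac12[x^{(k)}]^2+2\theta^2[v]^2.\label{tail}
\end{align}

\begin{theorem}\label{upper}
Suppose that the graph is strongly connected and $\gamma\in(0,1)$. Put
\[
\rho_*=\frac{\lambda}{8}\big(1-\gamma^{1/(m-1)}\big).
\]
Under each of Principles I--III, every non-Zeno execution satisfies $V(t)\le\gamma^{-1}\E^{-2\rho_*t}V(0)$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Let $\sigma=\gamma^{-1/n}$ and $\alpha_k=\sigma^k-\sigma^{k-1}$. Define
\[
W=\sum_{k=1}^n\sigma^k|z_k|^2=\|x\|^2+\sum_{k=1}^n\alpha_k\|x^{(k)}\|^2 ,
\]
so that $2V\le W\le2V/\gamma$. We have
\[
2\theta^2\sum_k\alpha_k=\frac{1-\gamma}{2}\le1-\sqrt\gamma=1-2\theta .
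\]
Therefore (\ref{dV}) and (\ref{tail}) give $\dot W\le-\frac12\sum_k\alpha_k[x^{(k)}]^2$.

Since $z_kb_k=x^{(k)}-x^{(k+1)}$, we have $\lambda|z_k|^2\le[x^{(k)}]^2+[x^{(k+1)}]^2$. The $\alpha_k$ are increasing, so
\[
2\sum_k\alpha_k[x^{(k)}]^2\ge\lambda\sum_k\alpha_k|z_k|^2=\lambda(1-\sigma^{-1})W .
\]
Thus $\dot W\le-2\rho_*W$.
\end{proof}

\begin{remark}
The proof uses only (\ref{thr}). It therefore allows individual parameters $\gamma_i\le\gamma$ and arbitrary additional broadcasts.
\end{remark}

The rate extends to reducible topologies. An agent with $d_i=0$ stays constant and need not broadcast again.

\begin{corollary}\label{tree}
Suppose that the graph has a spanning tree, and let $0<\rho<\rho_*$. Along every non-Zeno execution of Principles I--III, all states converge to a common value with error $O(\E^{-\rho t})$.
\end{corollary}
\begin{proof}
Translate the consensus value of the root component to $0$. By Theorem \ref{upper} and Lemma \ref{basic}, $x_i$ and $\hat x_i$ are $O(\E^{-\rho t})$ on that component. Proceed in topological order, and let $\mathcal S$ be a strongly connected component whose outside in-neighbours satisfy this bound.

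Restrict all vectors to $\mathcal S$. Let $M$ be the principal submatrix of $L$ on $\mathcal S$, and let $\ell_i=\sum_{j\notin\mathcal S}a_{ij}$. Take for $\xi$ the positive left null vector of the Laplacian of the induced subgraph. Redefine $[y]^2=-2\re\langle My,y\rangle$, that is,
\[
[y]^2=\sum_{i\in\mathcal S}\xi_i\Big(\sum_{j\in\mathcal S}a_{ij}|y_j-y_i|^2+2\ell_i|y_i|^2\Big).
\]
The proof of (\ref{cs}) applies to $M$, with one extra diagonal term in each sum. Moreover,
\[
\dot x=M\hat x+O(\E^{-\rho t}),\qquad\|e\|_d\le\theta[v]+O(\E^{-\rho t}).
\]
Since $[e]\le2\|e\|_d$ and $2\theta<1$, it follows that $e=O(\|x\|+\E^{-\rho t})$.

The matrix $M$ has order at most $m-1$, and its eigenvalues have real part at most $-\lambda$. Repeating the proof of Theorem \ref{upper} with a Schur basis of $M$ and the same $\sigma$ gives
\[
\dot W\le-2\rho_*W+O\big(\E^{-\rho t}\sqrt W+\E^{-2\rho t}\big).
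\]
Hence $W=O(\E^{-2\rho t})$, and $x$ and $\hat x$ are $O(\E^{-\rho t})$ on $\mathcal S$.
\end{proof}

\section{Networks on which the rate is attained}
We now show that Theorem \ref{upper} has the right dependence on both $m$ and $\gamma$.

\begin{theorem}\label{lower}
For each $\gamma_0\in(0,1)$ there is a constant $C_0$ with the following property. For all $m\ge2$ and $\gamma\in(0,\gamma_0]$ there exist
\begin{itemize}
\item a strongly connected digraph on $m$ agents, with $\lambda\ge1$ and all $d_i\le2$,
\item a nonempty open set of initial states, and
\item an agent $i_0$ and a number $\varepsilon_*>0$,
\end{itemize}
such that, under Principle I, Principle II, or Principle III with $\varepsilon_{i_0}\le\varepsilon_*$, every execution from this set is non-Zeno and has
\[
r\le C_0\,\lambda\big(1-\gamma^{1/(m-1)}\big).
\]
\end{theorem}

The idea is as follows. A slow agent at the head of a path broadcasts, which sends a front down the path. The head listens weakly to all the other agents, with weights that decrease along the path. Its input is a weighted \emph{mean} of the disagreements, while its threshold is a weighted \emph{root mean square}. As the front recedes, the mean fades faster than the root mean square. The head therefore drifts a little, stops, and stays silent for a time of order $m$. When it finally reports its drift, it launches a new front, smaller by a factor that does not depend on $m$.

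\subsection{The network}
Our graphs have all links present, which makes the executions well defined.

\begin{lemma}\label{dwell}
Suppose that $a_{ij}>0$ for all $i\ne j$ and that $V(0)>0$. There is $\tau_*>0$, depending only on the graph and $\gamma$, such that every threshold broadcast comes at least $\tau_*$ after the same agent's previous broadcast. The execution is non-Zeno, and an interval shorter than $\tau_*$ contains at most $m$ broadcast instants after time $0$.
\end{lemma}
\begin{proof}
The seminorms $\sqrt{q_i(y)}$, $[y]$ and $\|y-(\xi^\top y)\one\|$ vanish exactly on the constant vectors, so they are equivalent. By Lemma \ref{basic}, there is $K$ such that $-KV\le\dot V\le0$ and $|\dot x_i|\le K\sqrt V$, and such that every threshold is at least $\sqrt V/K$.

The last bound also holds partway through an instant. Indeed, the current broadcast vector is then $\hat x^--e'$, where the superscript denotes a left limit and $e'$ is $e^-$ with some entries replaced by $0$. If $v=\hat x$, then $[\hat x^--e']\ge(1-2\theta)[\hat x^-]$ by (\ref{cs}).

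A threshold broadcast made a time $\tau$ after the previous broadcast thus requires $K^2\tau\E^{K\tau/2}\ge1$. This gives $\tau_*$. Every broadcast instant after time $0$ begins with a threshold broadcast, and the other claims follow.
\end{proof}

From now on, $c$ and $C$ denote positive constants that depend only on $\gamma_0$ and may change from line to line. Let $\beta_0>0$ be sufficiently small in terms of these constants, which do not depend on it. Put $n=m-1$ and
\begin{equation}\label{par}
\zeta=\beta_0\theta,\qquad\eta=\zeta^{20},\qquad\beta=\frac{\ln(1/\eta)}{n}.
\end{equation}
Until the proof of Theorem \ref{lower}, assume that $\beta\le\beta_0$. Then $\beta$ and $\zeta$ are small, $\beta n$ is large, $\zeta\le\theta$, and $\theta\sqrt\beta\le\sqrt\zeta$.

Label the agents $0,\dots,n$. For $i\ne j$ define
\begin{equation}\label{net}
a_{ij}=\begin{cases}\nu_j+1,&j=i-1,\\ \nu_j,&\text{otherwise,}\end{cases}
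\qquad\nu_j=\eta\beta^2\E^{-2\beta j}.
\end{equation}
Let $p=\sum_{j=0}^n\nu_j\le\eta\beta$. Then $L=L_{\rm path}+\one\nu^\top-pI$, where $L_{\rm path}$ is the Laplacian of the unit-weight directed path. Modulo constant vectors, $L$ acts as $L_{\rm path}-pI$. So every nonzero eigenvalue equals $-(1+p)$, and $\lambda=1+p$. Also $1\le d_j\le2$ for $j\ge1$.

For $j\ge1$, the equation $\xi^\top L=0$ reads $(1+p)\xi_j=\xi_{j+1}+\nu_j$, with $\xi_{n+1}=0$. Hence
\[
\xi_j=\sum_{l=j}^n(1+p)^{j-l-1}\nu_l\le\nu_j/\beta .
\]
Thus $\sum_{j\ge1}\xi_j\le\eta$ and $\xi_0\ge\frac12$. On the other hand, $\sum_{j\ge1}\xi_j\ge\sum_ll(1+p)^{-l}\nu_l$, and the terms with $1\le\beta l\le2$ contribute at least $c\eta$. Therefore
\begin{equation}\label{kappa}
c\eta\le\kappa:=\xi_0^{-1}\sum_{j\ge1}\xi_j\le2\eta .
\end{equation}

\subsection{Weighted norms along the path}
For $y\in\mathbb R^n$ we use the convention $y_0=y_{n+1}=0$, and we set $(Ay)_j=y_{j-1}-y_j$ for $1\le j\le n$. For $a\in\{2,3\}$ and $\omega=\E^{-a\beta}$, define
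\begin{align*}
&\langle y,z\rangle_a=\beta\sum_{j=1}^n\omega^jy_jz_j,\qquad|y|_a^2=\langle y,y\rangle_a,\\
&[y]_a^2=\beta\sum_{j=1}^{n+1}\omega^j(y_{j-1}-y_j)^2 .
\end{align*}
Then $|y|_3\le|y|_2$, $|\one|_a\le1$ and $|Ay|_a\le[y]_a\le2|y|_a$. Also $(a-0.005)\beta\le1-\omega\le3\beta$. Summation by parts gives
\begin{align}
-2\langle Ay,y\rangle_a&=[y]_a^2+(1-\omega)|y|_a^2,\label{sbp1}\\
|\langle Az,y\rangle_a|&\le|z|_a\big([y]_a+3\beta|y|_a\big).\label{sbp2}
\end{align}
By (\ref{sbp1}), $|\E^{tA}y|_a\le\E^{-(a-0.005)\beta t/2}|y|_a$.

The sampling errors along the path need not be small, so we also use the smoothing operator
\[
S=\beta(\beta I-A)^{-1}=\int_0^\infty\beta\E^{-\beta u}\E^{uA}\,du .
\]
It commutes with $A$, and $SA=\beta(S-I)$. Hence
\begin{equation}\label{S}
|Sy|_a\le|y|_a,\qquad|SAy|_a\le2\beta|y|_a .
\end{equation}
If $z=Sy$, then $y=z-Az/\beta$, and the recursion for $\xi$ gives
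\[
\sum_{j\ge1}\xi_jy_j=\sum_{j\ge1}\big((1-p/\beta)\xi_j+\nu_j/\beta\big)z_j .
\]
These coefficients lie in $[0,2\eta\beta\E^{-2\beta j}]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pair}
\Big|\sum_{j\ge1}\xi_jy_j\Big|\le2\eta|Sy|_3 .
\end{equation}

\subsection{Each front launches another}
Call a state $x$ a \emph{front of height} $J\ne0$ if the vector $y\in\mathbb R^n$ with entries $y_j=(x_j-x_0)/J$ satisfies
\begin{equation}\label{front}
|y|_2\le\zeta^{-2},\quad|y|_3\le\zeta^{-1/8},\quad|S(y-\one)|_3\le\zeta^{1/8}.
\end{equation}

\begin{lemma}\label{round}
Let $T=27n/40$, and consider any of Principles I--III on the network (\ref{net}). Suppose that agent $0$ broadcasts at time $t_0$, that $x(t_0)$ is a front of height $J$, and that the next broadcast of agent $0$, if there is one, is a threshold broadcast. Then this broadcast occurs at a finite time $t^*>t_0+T$. The state $x(t^*)$ is a front of some height $J'$ with $|J'|\ge\eta^2|J|$, and it satisfies (\ref{front}) with the three right-hand sides halved.
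\end{lemma}
\begin{proof}
The principles are invariant under scaling of the states, so we may take $J=1$. Shift time so that $t_0=0$, and put $s=\E^{-\beta t/2}$. Then $s=\zeta^{27/4}$ at $t=T$.

On $[0,t^*)$ the value $\hat x_0$ is constant. Define $f,\hat f\in\mathbb R^n$ by $f_j=x_j-\hat x_0$ and $\hat f_j=\hat x_j-\hat x_0$. In this proof $e=\hat f-f\in\mathbb R^n$, and the error $e_0$ of agent $0$ is kept separate. Let $w=f$ under Principle I, and $w=\hat f$ otherwise. The vector $f(0)$ satisfies (\ref{front}), and
\begin{equation}\label{fdyn}
\dot f=A\hat f+g,\qquad g=\eta\beta\langle\hat f,\one\rangle_2\one-p\hat f .
\end{equation}

\emph{Step 1: the errors.}
Conservation of $\xi^\top x$ gives $-\xi_0e_0(t)=\sum_{j\ge1}\xi_j(f_j(0)-f_j(t))$. By (\ref{pair}) and (\ref{kappa}),
\begin{align}
|e_0+\kappa|&\le4\eta\big(\zeta^{1/8}+|Sf|_3\big),\label{e0}\\
|e_0|&\le C\eta(1+|f|_2).\label{e0crude}
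\end{align}
For $j\ge1$, we have $d_j\ge1$ and
\[
q_j(v)=(v_{j-1}-v_j)^2+\sum_{l=0}^n\nu_l(v_l-v_j)^2 .
\]
Note that $|v_0-\hat x_0|\le|e_0|$ and $\sum_{l\ge1}\nu_lw_l^2=\eta\beta|w|_2^2$. So (\ref{thr}) and the triangle inequality give
\begin{equation}\label{ea}
\begin{split}
&|e|_a\le\theta\big([w]_a+h\big),\\
&h=2\sqrt{\eta\beta}\,|w|_2+2\sqrt\beta\,|e_0| .
\end{split}
\end{equation}
Under Principles II and III we have $v_0=\hat x_0$, and the term with $e_0$ can be omitted. With $\chi=(1+\sqrt{\gamma_0})/2<1$, this yields
\begin{equation}\label{chi}
|e|_2\le\chi|\hat f|_2\qquad\text{(Principles II and III)}.
\end{equation}
Under Principle I it yields $|e|_2\le|f|_2+|e_0|$. In all cases $|w|_2+|\hat f|_2\le C(|f|_2+|e_0|)$. Using (\ref{e0crude}), we obtain
\begin{equation}\label{hg}
\begin{split}
h^2&\le C\beta\big(\eta|f|_2^2+\eta^2\big),\\
|g|_a&\le C\eta\beta\big(|f|_2+\eta\big).
\end{split}
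\end{equation}

\emph{Step 2: energy estimates.}
We claim that
\begin{align*}
2\langle A\hat f,f\rangle_a\le{}&-[w]_a^2-(1-\omega)|f|_a^2\\
&+2|e|_a\big([w]_a+3\beta|f|_a\big).
\end{align*}
If $w=f$, write $A\hat f=Af+Ae$ and use (\ref{sbp1}) and (\ref{sbp2}). If $w=\hat f$, write $f=\hat f-e$ and use (\ref{sbp1}), $|A\hat f|_a\le[\hat f]_a$ and $|\hat f|_a^2\ge|f|_a^2-2|e|_a|f|_a$.

Now insert (\ref{ea}). Since $2\theta\le\sqrt{\gamma_0}<1$, Young's inequality bounds the right-hand side by
\[
-c\big([w]_a+h\big)^2-(1-\omega-C\beta^2)|f|_a^2+Ch^2 .
\]
Together with (\ref{fdyn}), (\ref{ea}) and (\ref{hg}), this gives
\begin{align}
\frac{d}{dt}|f|_a^2+\frac{c}{\theta^2}|e|_a^2\le{}&-(a-0.01)\beta|f|_a^2\nonumber\\
&+C\beta\big(\eta|f|_2^2+\eta^2\big).\label{energy}
\end{align}
For $a=2$, the term $C\beta\eta|f|_2^2$ is absorbed by the decay, and
\begin{equation}\label{f2}
|f|_2\le C\big(\zeta^{-2}s^{1.9}+\eta\big).
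\end{equation}
Define
\[
B(t)=\zeta^{-1/8}s^{2.99}+\eta .
\]
We have $\sqrt\eta\,\zeta^{-2}s^{1.9}=\zeta^8s^{1.9}\le B$. Indeed, this quantity is at most $s^{2.99}$ if $s^{1.09}\ge\zeta^8$. Otherwise $s\le\zeta^7$, and it is at most $\eta$. Substituting (\ref{f2}) into (\ref{energy}) with $a=3$ and integrating, we find
\begin{equation}\label{f3}
\begin{split}
|f(t)|_3^2+\frac{c}{\theta^2}\int_0^t\E^{-2.99\beta(t-u)}|e(u)|_3^2\,du\\
\le CB(t)^2 .
\end{split}
\end{equation}
By (\ref{hg}) and (\ref{f2}), we also have $|g|_3\le C\beta\sqrt\eta\,B$.

\emph{Step 3: the smoothed profile moves almost linearly.}
By (\ref{fdyn}), $\frac{d}{dt}Sf=ASf+SAe+Sg$. Variation of constants and (\ref{S}) bound $|Sf(t)-\E^{tA}Sf(0)|_3$ by
\[
\int_0^t\E^{-2.995\beta(t-u)/2}\big(2\beta|e(u)|_3+|g(u)|_3\big)\,du .
\]
By the Cauchy--Schwarz inequality and (\ref{f3}), the term with $e$ contributes at most $C\theta\sqrt\beta\,B(t)\le C\sqrt\zeta\,B(t)$. Since $B(u)\le\E^{2.99\beta(t-u)/2}B(t)$, the term with $g$ contributes at most $C\sqrt\eta\,B(t)$. The last bound in (\ref{front}) now gives
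\begin{equation}\label{lin}
|Sf(t)-\E^{tA}S\one|_3\le C\big(\zeta^{1/8}s^{2.99}+\zeta^{1/2}\eta\big).
\end{equation}

\emph{Step 4: agent $0$ is silent until time $T$.}
Suppose that $t^*<\infty$. We first show that
\begin{equation}\label{fire}
|f(t^*)|_2\le C|e_0^-|/\zeta ,
\end{equation}
where the superscript denotes the left limit at $t^*$. Since $d_0\le\eta\beta$, the threshold of agent $0$ is at least $\theta|(v_j-v_0)_{j\ge1}|_2$. Under Principle I this is at least $\theta(|f|_2-|e_0^-|)$. Under Principles II and III it is $\theta|\hat f^--e'|_2$, where $e'$ is $e^-$ with some entries replaced by $0$. By (\ref{chi}),
\[
|\hat f^--e'|_2\ge(1-\chi)|\hat f^-|_2\ge\tfrac12(1-\chi)|f|_2 .
\]
As $\theta\ge\zeta$, this proves (\ref{fire}). Combining it with (\ref{e0crude}) gives $|f(t^*)|_2\le C\zeta^{19}$.

Now let $t\le\min\{T,t^*\}$, and let $\mathcal I$ be the set of integers in $[t+2/\beta,\,t+4/\beta]$. It lies in $\{1,\dots,n\}$ and has at least $1/\beta$ elements. Put $|y|_{\mathcal I}^2=\beta\sum_{j\in\mathcal I}y_j^2$, so that $|y|_{\mathcal I}\le Cs^{-a}|y|_a$ for $a=2,3$.

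The entry $(\E^{uA}\one)_j$ is the probability that a Poisson variable of mean $u$ is at most $j-1$. This decreases in $u$, and it is at least $\frac12$ at $u=j-1$, because a Poisson variable with integer mean $k$ has median $k$. The integral formula for $S$ therefore gives
\[
(\E^{tA}S\one)_j\ge\tfrac12(1-\E^{-1})\ge\tfrac14\qquad(j\in\mathcal I).
\]
By (\ref{lin}) and $s\ge\zeta^{27/4}$,
\begin{align*}
|Sf-\E^{tA}S\one|_{\mathcal I}&\le C\big(\zeta^{1/8}s^{-0.01}+\zeta^{1/2}\eta s^{-3}\big)\\
&\le C\big(\zeta^{0.05}+\zeta^{1/4}\big)\le\tfrac18 .
\end{align*}
Hence $|Sf|_{\mathcal I}\ge\frac18$, and
\begin{equation}\label{alive}
|f(t)|_2\ge|Sf(t)|_2\ge cs^2\ge c\zeta^{13.5}.
\end{equation}
This is incompatible with $|f(t^*)|_2\le C\zeta^{19}$, so $t^*>T$.

\emph{Step 5: the next front.}
For $T\le t<t^*$ we have $s^{2.99}\le\zeta^{0.18}\eta$. Then (\ref{f3}) and (\ref{lin}) give
\begin{equation}\label{late}
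|f|_3\le C\eta,\qquad|Sf|_3\le C\zeta^{0.18}\eta .
\end{equation}
By (\ref{kappa}) and (\ref{e0}), $|e_0|\ge c\eta$ on this interval. If $t^*$ were infinite, Theorem \ref{upper} and (\ref{thr}) would force $e_0\to0$. Thus $t^*<\infty$.

Put $J'=e_0^-$, so that $|J'|\ge c\eta\ge\eta^2$. At time $t^*$ we have $x_j-x_0=f_j+J'$, so the new normalized profile is $y=\one+f(t^*)/J'$. By (\ref{fire}) and (\ref{late}),
\[
|y|_2\le C\zeta^{-1},\quad|y|_3\le C,\quad|S(y-\one)|_3\le C\zeta^{0.18}.
\]
For small $\beta_0$, each of these is at most half of the corresponding bound in (\ref{front}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\beta_0$ as above. It depends only on $\gamma_0$, so constants may now depend on it. Since $\gamma\le\gamma_0$, (\ref{par}) gives
\begin{equation}\label{bsize}
\frac{\ln(1/\gamma)}{n}\le\beta\le C\,\frac{\ln(1/\gamma)}{n}.
\end{equation}

Suppose first that $\beta>\beta_0$, so that $1-\gamma^{1/n}\ge c$. Take $a_{ij}=1/m$ for all $i\ne j$, and any initial state with $V(0)>0$. Then $\lambda=1$ and $[x]^2=4V$. Lemmas \ref{basic} and \ref{dwell} give a non-Zeno execution with $\dot V\ge-CV$, which suffices.

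Suppose now that $\beta\le\beta_0$, and take the network (\ref{net}) with $i_0=0$. The state $(0,1,\dots,1)$ satisfies (\ref{front}) strictly with $J=1$, so it has an open neighbourhood consisting of fronts of height $1$. Start in this neighbourhood. The execution is non-Zeno by Lemma \ref{dwell}.

Under Principles I and II, repeated use of Lemma \ref{round} gives times $t_k\ge kT$ at which the state is a front of height $J_k$, with $|J_k|\ge\eta^{2k}$.

The same holds under Principle III if $\varepsilon_*$ is small. Require $m\varepsilon_*<\tau_*$. No agent broadcasts in $(0,\tau_*)$, so Lemma \ref{round} applies at time $0$. After each time $t^*$ supplied by that lemma, follow the broadcasts of agent $0$ for as long as the gaps are shorter than $\varepsilon_0$. By Lemma \ref{dwell}, this chain ends at some $t'<t^*+m\varepsilon_0$. The broadcast following $t'$ is not forced. On $[t^*,t']$, all speeds are at most $K\sqrt{V(t^*)}\le K'|J'|$, where $K$ and $K'$ depend only on the graph and $\gamma$. At $t^*$ the bounds (\ref{front}) hold with a factor $2$ to spare. Hence, for small enough $\varepsilon_*$, $x(t')$ is still a front of height $J'$, and Lemma \ref{round} applies at $t'$.

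By (\ref{alive}) at $t=0$, the normalized profile of a front has $|y|_2\ge c$. Thus $V(t_k)\ge c'\eta^{4k}$, where $c'>0$ depends on the graph but not on $k$. Since $V$ is nonincreasing, taking $k=\lceil t/T\rceil$ gives
\[
V(t)\ge c'\eta^{4(t/T+1)}\ge c'\eta^4\,\E^{-6\beta t}\qquad(t\ge0).
\]
So $r\le3\beta$. Finally, (\ref{bsize}) and $\beta\le1$ give $\beta\le C(1-\gamma^{1/n})$, and $\lambda\ge1$.
\end{proof}

We summarize the two theorems. For any one of the three principles, let $R(m,\gamma)$ be the infimum of $r/\lambda$ over all strongly connected digraphs on $m$ agents, all admissible windows, and all non-Zeno executions with $V(0)>0$.

\begin{corollary}\label{sharp}
For $m\ge2$ and $0<\gamma\le\gamma_0<1$,
\[
\frac18\le\frac{R(m,\gamma)}{1-\gamma^{1/(m-1)}}\le C_0 .
\]
In particular, $R(m,\gamma)=\Theta(1/m)$ for each fixed $\gamma$. If $\gamma\le\gamma_0$ and $R(m,\gamma)\ge\mu>0$, then $\gamma\le\E^{-\mu(m-1)/C_0}$. Conversely, $\gamma=\E^{-(m-1)}$ gives $R(m,\gamma)\ge1/13$.
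\end{corollary}

\begin{remark}
Theorem \ref{lower} also covers any common window $\varepsilon_i=\varepsilon$ fixed in advance. Multiplying all weights by a small number leaves the thresholds and the ratio $r/\lambda$ unchanged, and is equivalent to shrinking $\varepsilon$. The theorem does not cover windows that are a fixed fraction of $\theta/d_i$, as in the simulation of \citet{YLC}, because agent $0$ then has a long window.
\end{remark}

\begin{remark}
An exponentially small $\gamma$ is expensive. Under Principle II, an agent that disagrees with its only in-neighbour broadcasts with period $\sqrt\gamma/(2d_i)$ for as long as that neighbour is silent.
\end{remark}

\section{Examples}
Three short computations put the results in context.

\emph{Undirected graphs.} Here $[x]^2\ge4\lambda V$, and Lemma \ref{basic} gives $r\ge(1-\sqrt\gamma)\lambda/4$ for non-Zeno executions. This is essentially the known Lyapunov argument. The factor $m$ in Corollary \ref{sharp} is therefore an effect of directed links.

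\emph{A cycle with one weak link.} Take the unit-weight path $0\to1\to\dots\to n$, with $n\ge2$, and close it by a link of weight $a_{0n}=\delta$. As $\delta\to0$ we have $\lambda\to1$, while $\xi_j=\delta\xi_0$ for $j\ge1$. Start from $x_j(0)=\sin(\pi j/n)$. Then $[x(0)]^2\le\xi_1\pi^2/n$ and $2V(0)=(1+o(1))\xi_1n/2$. Since $e(0)=0$, any estimate $\dot V\le-kV$ that holds along all executions has $k\le(2\pi^2+o(1))/n^2$. The rates of \citet{NC} and \citet{YLC} for these principles come from estimates of this form. For fixed $\gamma$, Theorem \ref{upper} gives order $1/n$ on this graph.

\emph{Periodic sampling on the slow network.} Let all agents of the network (\ref{net}) broadcast together with period $\frac12$. One period multiplies the state by $I+L/2$, whose nontrivial eigenvalues all equal $(1-p)/2$. The rate is therefore at least $2\ln2$, for every $m$. So the slowdown in Theorem \ref{lower} is caused by the choice of broadcast times, and not by sampling itself.

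\section{Conclusion}
For the state-dependent principles of \citet{YLC}, with $\gamma$ bounded away from $1$, the worst-case ratio of the event-triggered rate to the continuous rate is of order $\min\{1,\ln(1/\gamma)/m\}$. The guarantee holds for non-Zeno executions on all digraphs with a spanning tree, and it is attained on a weakly coupled directed path. The constants in the construction are large, and we have not tried to optimize them. The construction uses a strongly unbalanced graph and, under Principle III, one short window. It remains open whether the same loss occurs on balanced digraphs, or when every window is a fixed fraction of its largest admissible value.

\end{document}
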